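# Robust Divergence Estimation Implies Learning in Convex Families of Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A divergence can often be estimated from fewer observations than are needed to learn the distributions. We show that in convex families almost all of this saving depends on exact independence. Suppose that the law of each observation, given the past, may differ from the truth by $\varepsilon$ in total variation. Consider any closed convex family on a finite alphabet in which total variation can be estimated, or only tested, to accuracy $A\varepsilon$ from $n$ such observations. We prove that for every $j\ge1$ the family can be learned, under the same contamination, to accuracy $O_{A,j}(\varepsilon)$ from $O_A(n\,\ell_j(n))$ observations, where $\ell_j$ is the $j$-fold iterated logarithm. The constants depend on neither the family nor the alphabet. In families with polynomial learning rates that withstand contamination, testing, distance estimation and learning therefore have the same sample complexity up to constants, for every large fixed $A$.

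We also reduce finding the maximizer of a bounded linear payoff to robustly estimating the maximum, with an overhead controlled by the information radius of the family. This applies to differentiable $f$-divergences from a known distribution when the likelihood ratio is bounded above and below.

Finally, on the full simplex of $S$ symbols, let an adversary replace an $\varepsilon$ fraction of the data. Estimating total variation to a small accuracy $\alpha$ then takes $\Theta\big(S/(\alpha^2\ln(\alpha/\varepsilon))\big)$ observations, provided $\alpha/\varepsilon$ lies between a large constant and $S^{1/4}$.

**Index Terms:** Divergence estimation, effective sample size enlargement, adaptive contamination, convex families, pinning lemma, minimax lower bound

## I. INTRODUCTION

Let $\mathcal M_S$ be the set of distributions on $S$ symbols, and let $\mathcal P\subset\mathcal M_S$ be closed and convex. Given observations from unknown $P,Q\in\mathcal P$, one may try to learn $P$, to estimate a divergence between $P$ and $Q$, or to test whether $P$ equals a specified distribution. The last two tasks are often cheaper than the first. We ask how much of the saving remains when the observations are only approximately independent.

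Write $\|v\|=\frac12\sum_i|v_i|$, so that $\|P-Q\|$ is the total variation distance.

**Definition 1** (Source). A random sequence $X_1,X_2,\dots$ is an *$\varepsilon$-source for $P$* if, almost surely for every $t$,
$$\|\mathrm{Law}(X_t\mid X_1,\dots,X_{t-1})-P\|\le\varepsilon. \tag{1}$$

This is an adversarial source in the sense of [7]. It covers Huber contamination, drifting distributions, and Markov chains whose rows are all close to $P$. If (1) holds conditionally on more information than the past symbols, then it holds as stated, by convexity of the norm.

In the stronger *replacement model*, an adversary sees $n$ independent observations and replaces at most $\varepsilon n$ of them. Step-by-step coupling shows that an $\varepsilon$-source differs from an independent sample in at most $\varepsilon n$ places on average. By Markov's inequality and repetition, lower bounds for sources therefore hold in the replacement model too, up to constants in the parameters.

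**Definition 2** (Sample complexities). Each of the following is the least $n\ge1$ for which a possibly randomized procedure errs with probability at most $1/4$, uniformly over the distributions in $\mathcal P$ and their $\varepsilon$-sources.

- $N_{\rm L}(\alpha,\varepsilon)$: output $\hat P$ with $\|\hat P-P\|\le\alpha$.
- $N_{\rm E}(\alpha,\varepsilon)$: estimate $\|P-Q\|$ within $\alpha$, from $n$ symbols of each of two independent sources.
- $N_{\rm T}(\alpha,\varepsilon)$: for any given $Q\in\mathcal P$, decide between $P=Q$ and $\|P-Q\|\ge\alpha$.

Thresholding, and plug-in after amplification (Lemma 7), give
$$N_{\rm T}(3\alpha,\varepsilon)\le N_{\rm E}(\alpha,\varepsilon)\lesssim N_{\rm L}(\alpha/6,\varepsilon). \tag{2}$$
Our aim is to reverse these inequalities.

*Notations:* $a\lesssim b$ means $a\le Cb$ for a universal constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. We write $X^t=(X_1,\dots,X_t)$, and $D(P\|Q)$ for the Kullback–Leibler (KL) divergence. The iterated logarithms are $\ell_0(n)=n$ and $\ell_j(n)=\ln(e+\ell_{j-1}(n))$.

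### A. Background and main results

On $\mathcal M_S$, with clean data and a small fixed accuracy, learning takes order $S$ observations. Estimating total variation takes order $S/\ln S$ [3], [4], and testing takes order $\sqrt S$ [5], [6]. Han, Jiao and Weissman [1] found the same logarithmic saving for the KL, Hellinger and $\chi^2$ divergences, with a likelihood ratio bound for the first and the last; see also [2]. They call it effective sample size enlargement, and they ask for a general explanation.

The saving for total variation survives contamination that keeps the observations independent and identically distributed, because such contamination moves the target by at most $2\varepsilon$. Our main result shows that contamination which may depend on the past is different, in every convex family.

**Theorem 1.** There is a universal constant $C\ge1$ with the following property. Let $\mathcal P\subset\mathcal M_S$ be closed and convex, let $0<\varepsilon\le\min(\alpha,1)$, and put $A=\alpha/\varepsilon$. Suppose that $n=N_{\rm T}(\alpha,\varepsilon)$ is finite.

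(a) Without further assumptions,
$$N_{\rm L}(CA\alpha,\varepsilon)\le CA^2\,n\ln(2A+n).$$

(b) For all $\beta\ge\varepsilon$ and $0\le\eta\le\beta$,
$$N_{\rm L}(CA\beta,\eta)\le CA^2\,n\ln\Big(2A+\frac{N_{\rm L}(\beta,\eta)}{n}\Big).$$

(c) If some $Q^*\in\mathcal M_S$ satisfies $p_i\le uq_i^*$ for all $P\in\mathcal P$ and all $i$, then
$$N_{\rm L}(C\alpha,\varepsilon)\le CA^2\,n\ln(2u/\varepsilon).$$

The theorem extends to convex families on any measurable space that are compact in total variation (Section II-E). Part (b) can be applied to its own conclusion, which gives the following.

**Corollary 1.** Under the assumptions of Theorem 1, for every $j\ge1$,
$$N_{\rm L}\big((CA)^j\alpha,\varepsilon\big)\lesssim A^2\ln(2A)\;n\,\ell_j(n).$$

Thus a procedure that tests or estimates distances to within a constant multiple of the contamination level has nearly enough data to learn to within another constant multiple. The logarithm of $n$ disappears entirely when the learning complexity varies regularly with the accuracy.

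**Corollary 2.** Under the assumptions of Theorem 1, let $\Gamma=N_{\rm L}(\varepsilon,0)/N_{\rm L}(C\alpha,0)$. Then
$$N_{\rm T}(\alpha,\varepsilon)\gtrsim\frac{N_{\rm L}(C\alpha,0)}{A^2\ln(2A\Gamma)}.$$

For example, suppose that $N_{\rm L}(\beta,0)$ and $N_{\rm L}(\beta,c\beta)$ are both of order $H\beta^{-\kappa}$ for all small $\beta$ and some $c>0$. For every large fixed $A$ and small $\alpha$, Corollary 2 and (2) show that all three sample complexities are of order $H\alpha^{-\kappa}$. The implied constants here depend on $A$, $\kappa$ and the constants in the assumption.

This assumption holds on $\mathcal M_S$, $S\ge2$, with $H=S$ and $\kappa=2$. It also holds for nondegenerate Hölder balls of densities of smoothness $s$ on $[0,1]^d$, with $\kappa=2+d/s$. The lower bounds are classical [19]. The upper bounds follow from minimum distance estimation [18] and Azuma's inequality.

Under the likelihood ratio condition of [1], we obtain a statement for the KL divergence. Define $N_{\rm KL}$ like $N_{\rm E}$, with target $D(P\|Q)$.

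**Corollary 3.** Let $\mathcal P,\alpha,\varepsilon,A$ be as in Theorem 1, and suppose that $p_i\le uq_i$ for all $P,Q\in\mathcal P$ and all $i$. Then
$$\frac{N_{\rm L}(C\alpha,\varepsilon)}{CA^2\ln(2u/\varepsilon)}\le N_{\rm KL}(\alpha^2/2,\varepsilon)\lesssim N_{\rm L}\Big(\frac{\alpha^2}{36u},\varepsilon\Big).$$

Next we consider a single functional, which need not determine $P$. For a nonempty compact set $G\subset[0,1]^S$, let
$$F(P)=\max_{g\in G}\langle g,P\rangle .$$
Let $V(n,\varepsilon)$ be the minimax value of $\mathbb E|\hat F-F(P)|$ over $\mathcal P$ and its $\varepsilon$-sources. Let $R(n,\varepsilon)$ be the minimax value of the regret $\mathbb E[F(P)-\langle\hat g,P\rangle]$, where $\hat g\in G$ may be randomized. Let $\mathcal C=\min_Q\max_{P\in\mathcal P}D(P\|Q)$ be the information radius.

**Theorem 2.** For closed convex $\mathcal P$, all $\varepsilon>0$ and all integers $n,J\ge1$,
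$$R(Jn,\varepsilon/2)\le2V(n,\varepsilon)+\frac{2\mathcal C}{J\varepsilon^2},\qquad V(2n,\varepsilon)\le R(n,\varepsilon)+\varepsilon+\frac1{2\sqrt n}.$$

To apply this, let $Q$ be known, let $p_i/q_i\in[1/u,u]$ on $\mathcal P$, and let $f$ be convex and differentiable on $(0,\infty)$. Then $\mathcal C\le\ln u$, and
$$D_f(P\|Q)=\max_{r\in[1/u,u]^S}\sum_i\big[p_if'(r_i)+q_i(f(r_i)-r_if'(r_i))\big]$$
has the required form after rescaling. So for fixed $f,u,\varepsilon$, any robust estimator is matched by a variational one in the spirit of [20], which fits a likelihood ratio and evaluates it on fresh data. The cost is a constant factor in sample size, a factor two in error and in contamination level, and an additive error $O_{f,u}(\varepsilon)$.

Another case is binary classification with a fixed feature distribution, where $\mathcal C\le\ln2$. There, robustly estimating the best accuracy of a hypothesis class requires enough data to learn in that class. With clean data, estimating the best accuracy can be much cheaper [21].

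On the simplex we determine exactly how the enlargement fades.

**Theorem 3.** There are universal constants $\alpha_0,A_0>0$ with the following property. Let $\mathcal P=\mathcal M_S$, $\alpha\le\alpha_0$ and $A_0\le\alpha/\varepsilon\le S^{1/4}$. In the replacement model, the sample complexity of estimating $\|P-Q\|$ within $\alpha$ is of order
$$\frac{S}{\alpha^2\ln(\alpha/\varepsilon)}.$$
The upper bound also holds for $\varepsilon$-sources.

So the factor $\ln S$ of [3], [4] becomes the logarithm of the ratio between accuracy and contamination.

The closest earlier results concern individual families. Robust testing is known to be much harder than clean testing for Gaussian means [8], [10] and Gaussian covariances [9]. These families are not convex, and our theorems do not contain those results.

Acharya, Sun and Zhang [11] determined the rate of robust identity testing on $\mathcal M_S$ in the replacement model. It gives sample complexity of order $S/(\alpha^2A^2)$ when $A$ lies between a large constant and $\min(1/\alpha,S^{1/4})$. Hence the loss of the enlargement on the simplex for fixed $A$ already follows from [11], and the factor $A^2$ in Corollary 2 is optimal up to the logarithm.

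Reductions from learning to refutation [12], [13] are related to Theorem 2. They need no robustness, but their overhead is polynomial in the sample size, while ours is linear. We know of no earlier comparison of robust testing and learning that covers all convex families.

Convexity cannot be dropped. Take $e^{cS}$ balanced sign vectors $\sigma$ with pairwise inner products at most $S/4$, and let $P_\sigma=(1+\sigma/2)/S$. For small fixed $\varepsilon$, averaging $\sigma(X_t)$ tests $P_\sigma$ against all the others with $O(1)$ symbols. By Fano's inequality, learning to a small fixed accuracy takes order $S$.

### B. Pinning: the general recipe

By the minimax theorem, it suffices to learn under each prior.

**Definition 3** (Scenario). An *$\eta$-scenario* is a pair $(\theta,X)$ in which $\theta$ is a finitely supported random element of $\mathcal P$ and, given $\theta$, $X$ is an $\eta$-source for $\theta$. Its posterior means are $m_t=\mathbb E[\theta\mid X^t]$. It has *radius $\Delta$* if $\|\theta-Q\|\le\Delta$ almost surely for some fixed $Q\in\mathcal P$.

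Convexity gives $m_t\in\mathcal P$, so $m_t$ is an admissible null hypothesis. The recipe has two steps.

1. **Pin.** Find a time $t$ after which the posterior mean barely moves for a whole block of observations.
2. **Test.** Apply the test for $m_t$ to that block. The block looks like a contaminated source for $m_t$, so the test usually accepts. It is also a source for $\theta$, so $\theta$ must be close to $m_t$.

Pinning goes back to Montanari [14] and Raghavendra and Tan [15]. Blanc and Valiant [16] used it to compare adaptive and oblivious adversaries. The coupling behind the second step is in the style of Marton [17]. Three questions remain.

**Question 1.** *Why should the posterior mean slow down?* The usual entropy argument needs order $\ln S$ blocks, which is exactly the factor at stake. This is a real obstacle: the uniform distribution on a set that is repeatedly halved at random is a martingale, and it moves by $1/2$ for $\log_2S$ steps. Lemma 3 shows that such behavior comes only from rare large coordinates, whose total size is detected by averaging independent copies.

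**Question 2.** *Why should that average be small?* An average of independent copies of $\theta$ again belongs to $\mathcal P$. Any test or learner for $\mathcal P$ can therefore be applied to it (Lemma 4).

**Question 3.** *Why is the overhead $A^2$ rather than $\varepsilon^{-2}$?* Convexity reduces learning to a single small ball (Lemma 1), and Lemma 3 scales with the radius of that ball.

Section II proves Theorem 1 and its corollaries. Sections III and IV prove Theorems 2 and 3, and Section V concludes. Auxiliary lemmas and the proofs of the main lemmas are in the appendices.

## II. REDUCTION FROM LEARNING TO TESTING

### A. Localization and slowly moving posteriors

The first lemma is a version, for convex families, of the familiar reduction of estimation to local problems [25].

**Lemma 1.** Let $N\ge1$ be an integer. Suppose that every $\eta$-scenario of radius $\Delta$ has $\mathbb E\|\theta-m_t\|\le\Delta/48$ for some $t\le N$. Then $N_{\rm L}(\Delta,\eta)\le384N$.

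The second is where we use that contamination may depend on the past.

**Lemma 2.** Consider an $\eta$-scenario, and let $\gamma>0$ and $p\in\{1,2\}$. Conditionally on $X^t$, the block $(X_{t+1},\dots,X_{t+k})$ can be coupled with an $(\eta+\gamma)$-source for $m_t$ so that they differ with probability at most
$$\gamma^{-p}\,\mathbb E\big[\|m_{t+k}-m_t\|^p\mid X^t\big].$$

### B. Pinning in total variation

**Lemma 3.** Let $\xi$ be a bounded random vector in $\mathbb R^S$ with mean zero, and let $\xi^{(1)},\dots,\xi^{(K)}$ be independent copies. For a filtration $\mathcal F_0\subset\dots\subset\mathcal F_J$, put $M_j=\mathbb E[\xi\mid\mathcal F_j]$. Then
$$\frac1J\sum_{j=1}^J\mathbb E\|M_j-M_{j-1}\|\le\sqrt{\frac{6\ln(1+K)}J}\;\mathbb E\|\xi\|+11\,\mathbb E\Big\|\frac1K\sum_{k=1}^K\xi^{(k)}\Big\|.$$

To bound the last term, take $K$ independent copies of a scenario and define
$$\Phi_K(t)=\mathbb E\Big\|\frac1K\sum_{k=1}^K\big(\theta^{(k)}-m_t^{(k)}\big)\Big\|.$$

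**Lemma 4.** Every $\eta$-scenario of radius $\Delta$ satisfies the following.

(a) If $n=N_{\rm T}(\alpha,\varepsilon)$ and $K\ge4n^2$, then $\Phi_K(0)\le\alpha+2\Delta/\sqrt K$.

(b) If $M=N_{\rm L}(\beta,\eta)<\infty$ and $t\ge1$, then $\Phi_K(t)\le2\beta+4\Delta/\sqrt K+2\Delta M/(Kt)$.

(c) Under the assumption of Theorem 1(c), $\Phi_K(0)\le\sqrt{u/K}$.

### C. Proof of Theorem 1

We treat the three parts together. In part (a) put $\beta=\alpha$ and $\eta=\varepsilon$. In part (c) put $\beta=\eta=\varepsilon$. In part (b) we may assume that $M=N_{\rm L}(\beta,\eta)$ is finite. In all cases $\beta\ge\varepsilon$ and $\beta\ge\eta$. Set
$$\gamma=20000\beta,\qquad\Delta=400A\gamma,\qquad B=\Delta/\beta\asymp A,$$
and choose $t_0$ and $K$ as follows.

| Part | $t_0$ | $K$ |
|---|---|---|
| (a) | $0$ | $\lceil4B^2n^2\rceil$ |
| (b) | $n$ | $\lceil B^2(1+M/n)\rceil$ |
| (c) | $0$ | $\lceil u/\beta^2\rceil$ |

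Fix an $\eta$-scenario of radius $\Delta$. In each case Lemma 4 gives $\Phi_K(t_0)\le8\beta$.

*1) Pin.* Let $n'=56n$ and $J=\lceil B^2\ln(1+K)\rceil$. Apply Lemma 3 with $\xi=\theta-m_{t_0}$ and $\mathcal F_j=\sigma(X^{t_0+jn'})$. Since $\|\xi\|\le2\Delta$, some deterministic $t\le t_0+Jn'$ satisfies
$$\mathbb E\|m_{t+n'}-m_t\|\le2\sqrt6\,\beta+88\beta\le\gamma/200. \tag{3}$$

*2) Test.* Since $2\gamma\ge\varepsilon$, Lemma 8 gives $N_{\rm T}(2A\gamma,2\gamma)\le n$. By Lemma 7, every $Q\in\mathcal P$ then has a test that uses $n'$ symbols, tolerates contamination $2\gamma$, detects distance $2A\gamma=\Delta/200$, and errs with probability at most $e^{-7}<0.001$.

Given $X^t$, apply the test for $Q=m_t$ to the next $n'$ symbols. Given $(\theta,X^t)$, these symbols form an $\eta$-source for $\theta$. Hence
$$\mathbb P(\text{reject})\ge\mathbb P(\|\theta-m_t\|\ge\Delta/200)-0.001.$$
On the other hand, $\eta+\gamma\le2\gamma$, so Lemma 2 with $p=1$ and (3) give
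$$\mathbb P(\text{reject})\le0.001+0.005.$$
It follows that
$$\mathbb E\|\theta-m_t\|\le\frac\Delta{200}+2\Delta\cdot0.007<\frac\Delta{48}.$$

*3) Conclude.* The bound $t_0+Jn'$ on $t$ does not depend on the scenario. Lemma 1 therefore yields
$$N_{\rm L}(\Delta,\eta)\le384(t_0+Jn')\lesssim A^2n\ln(1+K).$$
Here $\Delta=8\cdot10^6A\beta$. Substituting the three values of $K$ proves the theorem. ∎

### D. Proof of the corollaries

For Corollary 1, let $x_0=n$ and $x_j=N_{\rm L}((CA)^j\alpha,\varepsilon)/n$ for $j\ge1$. Part (a) for $j=1$, and part (b) for $j\ge2$, give
$$x_j\le CA^2\ln(2A+x_{j-1}).$$
Choose $L\asymp A^2\ln(2A)$ with $L\ge2A$ and $L\ge CA^2(1+\ln L)$. If $x_{j-1}\le L\ell_{j-1}(n)$, then
$$x_j\le CA^2(\ln L+\ell_j(n))\le L\ell_j(n).$$
Induction completes the proof.

For Corollary 2, put $x=N_{\rm L}(C\alpha,0)/n$. Part (b) with $\beta=\varepsilon$ and $\eta=0$ gives $x\le CA^2\ln(2A+\Gamma x)$. Since $\Gamma\ge1$, this implies $x\lesssim A^2\ln(2A\Gamma)$.

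For Corollary 3, Pinsker's inequality gives $N_{\rm T}(\alpha,\varepsilon)\le N_{\rm KL}(\alpha^2/2,\varepsilon)$, and part (c) gives the lower bound. For the upper bound, differentiate along segments in $\mathcal P$ to get
$$|D(P\|Q)-D(P'\|Q')|\le2\ln u\,\|P-P'\|+u\,\|Q-Q'\|.$$
Take a learner of accuracy $\beta=\alpha^2/(36u)$, amplify it to error probability $1/8$, and project its output onto $\mathcal P$. This learns each of $P$ and $Q$ within $6\beta$. The plug-in error is then at most $18u\beta=\alpha^2/2$. ∎

### E. General sample spaces

Let $\mathcal P$ be convex and compact in total variation on any measurable space. It is dominated by a probability measure $\mu$. For a finite partition, let $P^\sharp$ spread the mass that $P$ gives to each cell proportionally to $\mu$. By compactness, for every $\zeta>0$ some partition has $\|P-P^\sharp\|\le\zeta$ on all of $\mathcal P$.

The cell probabilities form a closed convex family, whose complexities we mark with a prime. Replacing a cell by a draw from $\mu$ conditioned on that cell turns an $\eta$-source on cells into an $(\eta+\zeta)$-source for $P$. Over $M$ steps, the latter is within $M\zeta$ in total variation of an $\eta$-source for $P$.

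For small $\zeta$, thinning and amplification therefore give
$$N'_{\rm T}(2\alpha,\varepsilon)\le N'_{\rm T}(\alpha,\varepsilon/2)\le N_{\rm T}(\alpha,\varepsilon),\qquad N'_{\rm L}(3\beta,\eta)\lesssim N_{\rm L}(\beta,\eta).$$
Conversely, $N_{\rm L}(b+\zeta,\eta)\le N'_{\rm L}(b,\eta)$ for every $b$. Theorem 1 and Corollaries 1 and 2 thus hold for $\mathcal P$, with a larger universal $C$.

## III. ESTIMATION OF CONVEX FUNCTIONALS

We prove Theorem 2. Fix an $(\varepsilon/2)$-scenario, and let $Q$ attain the minimum in $\mathcal C$. Since $(m_t)$ is a martingale,
$$\mathbb ED(m_{t+n}\|m_t)=\mathbb ED(m_{t+n}\|Q)-\mathbb ED(m_t\|Q).$$
The sum of these quantities over $t=0,n,\dots,(J-1)n$ is at most $\mathcal C$. By Pinsker's inequality, one such $t$ has
$$\mathbb E\|m_{t+n}-m_t\|^2\le\frac{\mathcal C}{2J}.$$

Let $\hat F\in[0,1]$ have maximum risk $v$ on $\varepsilon$-sources, and apply it to $X_{t+1},\dots,X_{t+n}$. This block is a source for $\theta$. By Lemma 2 with $p=2$ and $\gamma=\varepsilon/2$, it also agrees with an $\varepsilon$-source for $m_t$, except with probability at most $2\mathcal C/(J\varepsilon^2)$. Hence
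$$\mathbb EF(\theta)-v\le\mathbb E\hat F\le\mathbb EF(m_t)+v+\frac{2\mathcal C}{J\varepsilon^2}.$$
A maximizer $\hat g$ of $\langle g,m_t\rangle$ has Bayes regret exactly $\mathbb EF(\theta)-\mathbb EF(m_t)$. Lemma 9, with decisions in the convex hull of $G$, now gives the first inequality.

For the second, compute $\hat g$ from the first $n$ symbols and average $\hat g(X_t)$ over the next $n$. Each conditional mean is within $\varepsilon$ of $\langle\hat g,P\rangle$. The remaining martingale average has standard deviation at most $1/(2\sqrt n)$. Finally, $F(P)-\langle\hat g,P\rangle$ is nonnegative, and its expectation is the regret. ∎

## IV. OPTIMAL ESTIMATION ON THE SIMPLEX

In this section we prove Theorem 3, again writing $A=\alpha/\varepsilon$.

### A. Estimator construction

We estimate a smooth approximation of the functional without bias, following [22] and the methodology of [1]. The approximation is band-limited in square-root coordinates. This lets us bound the influence of each observation.

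Fix an even, smooth, real function $\hat\psi$ supported in $[-1,1]$, with $\hat\psi(0)=1$. For $\Omega\ge1$, let $k$ be the function with Fourier transform $\hat\psi(\omega/\Omega)e^{\omega^2/4}$. Put $\Psi(a,b)=|a^2-b^2|$ and $\tilde\Psi=\Psi*(k\otimes k)$. For integers $x,y\ge0$, define
$$h(x,y)=\mathbb E\,\tilde\Psi\big(\sqrt{G_x},\sqrt{G'_y}\big),$$
where $G_x$ and $G_y'$ are independent Gamma variables with unit scale and shapes $x+\frac12$ and $y+\frac12$.

**Estimator Construction 1.** From each of two samples of size $2n$, keep an initial segment of independent $\mathrm{Poi}(n)$ length. Output zero if either length exceeds $2n$. Otherwise let $(U_i)$ and $(U_i')$ be the symbol counts, and output
$$\hat T=\frac1{2n}\sum_{i=1}^Sh(U_i,U'_i).$$

### B. Estimator analysis

**Lemma 5.** The function $h$ is $O(e^{2\Omega^2})$-Lipschitz in each argument. For independent $U\sim\mathrm{Poi}(\lambda)$ and $U'\sim\mathrm{Poi}(\lambda')$,
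$$\big|\mathbb Eh(U,U')-|\lambda-\lambda'|\big|\lesssim\frac{\sqrt\lambda+\sqrt{\lambda'}}\Omega+\frac1{\Omega^2}.$$

First consider clean Poisson counts. By Lemma 5 and Cauchy–Schwarz, the bias is $O(\sqrt{S/(n\Omega^2)}+S/(n\Omega^2))$. By the Efron–Stein inequality, the standard deviation is $O(e^{2\Omega^2}/\sqrt n)$.

In either model, contamination changes the counts by $O(\varepsilon n)$ in expected $\ell_1$ norm. Thus, apart from the exponentially unlikely event that a length exceeds $2n$, the mean absolute error is at most a constant times
$$\sqrt{\frac S{n\Omega^2}}+\frac S{n\Omega^2}+e^{2\Omega^2}\Big(\varepsilon+\frac1{\sqrt n}\Big). \tag{4}$$

Take $\Omega^2=\frac14\ln A$ and $n=\lceil C_1S/(\alpha^2\Omega^2)\rceil$. Since $S\ge A^4$, the quantity (4) is $O(\alpha/\sqrt{C_1}+\alpha/\sqrt A)$. For large $C_1$ and $A_0$, Markov's inequality proves the upper bound.

### C. Minimax lower bound

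We use two fuzzy hypotheses [19], with oscillating densities as in deconvolution [23]. Let $w$ be the probability density proportional to $(\sin(v/12)/v)^6$.

**Lemma 6.** The functions $w(v)(1\pm\cos v)$ are densities of symmetric random variables $V_\pm$ with finite fourth moments, and
$$c_0:=\mathbb E|V_-|-\mathbb E|V_+|>0.$$
For all $a\ge0$ and $\Omega\ge1$, the two mixed Poisson laws with intensities $(a+V_\pm/\Omega)^2$ are at total variation distance $\tau\lesssim e^{-\Omega^2/32}$.

Let $n\le cS/(\alpha^2\ln A)$, and put
$$\rho=5\alpha/c_0,\qquad\lambda_0=C_2n/S,\qquad\Omega=1/(\rho\sqrt{\lambda_0}).$$
We choose $C_2$ large, and then $c$ so small that $\Omega^2\ge128\ln A$.

Let $Q$ be uniform. Under hypothesis $\pm$, draw $V_1,\dots,V_S$ as independent copies of $V_\pm$. Put $\lambda_i=\lambda_0(1+\rho V_i)^2$, and let $P_\pm$ be the normalization of $(\lambda_i)$.

*1) Separation.* Expanding the squares gives
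$$\mathbb E\Big|\,\|P_\pm-Q\|-\rho\,\mathbb E|V_\pm|\,\Big|\lesssim\rho^2+\rho/\sqrt S.$$
For small $\alpha_0$ and large $A_0$, it follows that, with probability at least $0.9$ under any coupling,
$$\|P_--Q\|-\|P_+-Q\|\ge c_0\rho/2>2\alpha. \tag{5}$$

*2) Coupling the counts.* Draw $U_i^\pm\sim\mathrm{Poi}(\lambda_i)$ under each hypothesis. Then
$$\mathbb E(U_i^\pm-\lambda_0)^2\lesssim\lambda_0+\lambda_0^2\rho^2\lesssim\lambda_0.$$
By Chebyshev's inequality, both totals $\sum_iU_i^\pm$ are at least $n$ with probability at least $0.95$ when $C_2$ is large.

Couple $U_i^+$ and $U_i^-$ maximally, independently over $i$, and let $Z=\sum_i|U_i^+-U_i^-|$. Cauchy–Schwarz and Lemma 6 give
$$\mathbb EZ\lesssim S\sqrt{\tau\lambda_0}=C_2n\rho\,\Omega\sqrt\tau\lesssim\varepsilon n\,A\,\Omega e^{-\Omega^2/64}\le\varepsilon n\,\Omega e^{-\Omega^2/128}.$$
For large $A_0$ we therefore have $Z\le\varepsilon n$ with probability at least $0.95$.

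*3) Coupling the samples.* View the counts as two multisets. Give their points independent uniform keys, using the same keys for common points. In each multiset keep the $n$ points with the smallest keys. If it has fewer than $n$ points, draw a fresh sample from $P_\pm$ instead.

When both totals are at least $n$, the retained multisets share at least $n-Z$ points. Align those points and apply a common uniformly random permutation. Given $P_\pm$, each resulting sequence is an independent sample of size $n$ from $P_\pm$. With probability at least $0.9$, the sequences differ in at most $\varepsilon n$ places.

Under hypothesis $+$, the adversary substitutes the other sequence whenever the budget allows. Under hypothesis $-$, it does nothing. With probability at least $0.8$, the estimator receives identical data while (5) holds. Its two error probabilities then sum to at least $0.8$, so they cannot both be at most $1/4$. ∎

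## V. CONCLUSIONS AND FUTURE WORK

In a convex family, a procedure that tests or estimates distances from far fewer observations than learning needs must be sensitive to weak dependence. This holds for the logarithmic savings of polynomial approximation and for the polynomial savings of collision tests alike. On the simplex, Theorem 3 gives the exact exchange rate between this sensitivity and the effective sample size.

Several questions remain. We do not know whether the iterated logarithm in Corollary 1 can be removed for all convex families. Our learners come from the minimax theorem and need not be efficient. We have shown that they tolerate $\varepsilon$-sources, but not that they tolerate replacement. Finally, the lower bound of Theorem 3 is proved only in the replacement model.

## APPENDIX A: AUXILIARY LEMMAS

**Lemma 7** (Amplification). Suppose that a test, or a learner of accuracy $\beta$, uses $n$ symbols and errs with probability at most $1/4$ on every $\eta$-source for each $P$ in some set. Then $rn$ symbols suffice for error probability $e^{-r/8}$, with accuracy $3\beta$ for the learner.

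*Proof.* Run the procedure on $r$ consecutive blocks. Each is an $\eta$-source given the past. By the Azuma–Hoeffding inequality, fewer than half the runs fail, except with probability $e^{-r/8}$. For a test, take the majority. For a learner, take an output that is within $2\beta$ of more than half the outputs. ∎

**Lemma 8** (Thinning). Let $P,Q\in\mathcal P$ and $0<s\le1$. At each step, output the next unread symbol of an $\eta$-source for $P$ with probability $s$, and a fresh draw from $Q$ otherwise. The result is an $s\eta$-source for $Q+s(P-Q)\in\mathcal P$. In particular,
$$N_{\rm T}(\alpha/s,\varepsilon/s)\le N_{\rm T}(\alpha,\varepsilon).$$

*Proof.* Given all earlier choices and symbols, the next symbol has law $(1-s)Q+s\nu$ with $\|\nu-P\|\le\eta$. The distance from $Q$ is also multiplied by $s$, so a test for $Q$ can be applied to the output. ∎

**Lemma 9** (Minimax). Let decisions range over a compact convex subset of $\mathbb R^S$, with a bounded loss that is continuous and convex in the decision. For any $\mathcal P'\subset\mathcal P$, the minimax risk from $N$ symbols over $\mathcal P'$ and its $\eta$-sources equals the supremum of the Bayes risks of $\eta$-scenarios supported in $\mathcal P'$.

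*Proof.* Decision rules form a compact convex set in finite dimension. The Bayes risk is continuous and convex in the rule. It is linear in a finitely supported prior on pairs consisting of a distribution and a source, and each such prior defines a scenario. Fan's minimax theorem [24] applies. ∎

## APPENDIX B: PROOF OF MAIN LEMMAS

### A. Proof of Lemma 1

By Lemma 9, each $Q\in\mathcal P$ has an $N$-symbol estimator with mean error at most $\Delta/48$ on $\{P\in\mathcal P:\|P-Q\|\le\Delta\}$. By Markov's inequality and Lemma 7, $rN$ symbols give accuracy $\Delta/4$ on this set, except with probability $e^{-r/8}$.

Choose $I\ge0$ with $2^I\Delta\ge1$, and any $Q_I\in\mathcal P$. For $i=I,\dots,1$, suppose that $\|Q_i-P\|\le2^i\Delta$. Thinning simulates an $\eta$-source for
$$P'=Q_i+2^{-i}(P-Q_i),$$
which lies within $\Delta$ of $Q_i$. Use $24iN$ simulated symbols to obtain $\hat P'$ within $\Delta/4$ of $P'$, except with probability $e^{-3i}$.

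Let $Q_{i-1}$ be a point of $\mathcal P$ nearest to $Q_i+2^i(\hat P'-Q_i)$. Projection at most doubles the error, so $\|Q_{i-1}-P\|\le2^{i-1}\Delta$.

The final point $Q_0$ is within $\Delta$ of $P$, except with probability $\sum_{i\ge1}e^{-3i}<1/8$. The expected number of real symbols read is at most $\sum_{i\ge1}24iN2^{-i}=48N$. Stopping after $384N$ symbols adds at most $1/8$ to the error probability. ∎

### B. Proof of Lemma 2

Averaging (1) over the posterior of $\theta$ gives
$$\|\mathrm{Law}(X_{s+1}\mid X^s)-m_s\|\le\eta.$$
Let $T$ be the first $s\ge t$ with $\|m_s-m_t\|>\gamma$. Keep $X_{s+1}$ while $s<T$, and use fresh draws from $m_t$ afterwards. Conditionally on $X^t$, this is an $(\eta+\gamma)$-source for $m_t$.

It differs from the original block only if $T<t+k$. Doob's inequality for the submartingale $\|m_s-m_t\|^p$ gives the bound. ∎

### C. Proof of Lemma 3

Both sides are sums over coordinates, so we may take $\xi$ to be scalar. Let $a=\mathbb E|\xi|$, which we may assume positive. Write $\xi=\xi'+\xi''$, where $\xi'=\xi\,\mathbb 1(|\xi|\le Ka)$.

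*The large values.* By Markov's inequality, $\mathbb P(|\xi|>Ka)\le1/K$. Restricting to the events where exactly one copy exceeds $Ka$ gives
$$\mathbb E\max_k|\xi^{(k)}|\ge K(1-1/K)^{K-1}\,\mathbb E|\xi''|\ge\frac Ke\,\mathbb E|\xi''|.$$
With independent random signs $\sigma_k$, Jensen's inequality and symmetrization give
$$\mathbb E\max_k|\xi^{(k)}|\le\mathbb E\Big|\sum_k\sigma_k\xi^{(k)}\Big|\le2\,\mathbb E\Big|\sum_k\xi^{(k)}\Big|.$$
Each increment of $\mathbb E[\xi''\mid\mathcal F_j]$ therefore has mean absolute value at most
$$2\,\mathbb E|\xi''|\le4e\,\mathbb E\Big|\frac1K\sum_k\xi^{(k)}\Big|,$$
and $4e<11$.

*The remaining values.* Let $\varphi(y)=\int_0^{|y|}\ln(1+s/a)\,ds$. Then
$$\varphi\ge0,\qquad\varphi''(y)=\frac1{a+|y|},\qquad\mathbb E\varphi(\xi')\le a\ln(1+K).$$
Put $M'_j=\mathbb E[\xi'\mid\mathcal F_j]$, $d_j=M'_j-M'_{j-1}$ and $W_j=a+|M'_{j-1}|+|M'_j|$. Taylor's theorem and the martingale property give
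$$\mathbb E\varphi(M'_j)-\mathbb E\varphi(M'_{j-1})\ge\tfrac12\,\mathbb E[d_j^2/W_j].$$
Since $\mathbb EW_j\le3a$, Cauchy–Schwarz bounds the right side below by $(\mathbb E|d_j|)^2/(6a)$. Summing over $j$ and using Jensen's inequality,
$$\sum_{j=1}^J(\mathbb E|d_j|)^2\le6a\,\mathbb E\varphi(\xi')\le6a^2\ln(1+K).$$
Thus $J^{-1}\sum_j\mathbb E|d_j|\le a\sqrt{6\ln(1+K)/J}$. Adding the two parts proves the lemma. ∎

### D. Proof of Lemma 4

Let $\bar\theta=K^{-1}\sum_k\theta^{(k)}\in\mathcal P$, and let $Y$ be the random norm whose mean is $\Phi_K(t)$. Changing one copy changes $Y$ by at most $4\Delta/K$. The bounded differences inequality for the variance gives
$$\mathrm{Var}(Y)\le4\Delta^2/K. \tag{6}$$

*Part (a).* Here $Y=\|\bar\theta-m_0\|$. Generate $n$ independent draws from $\bar\theta$ by choosing a uniform index $k$ for each draw and sampling from $\theta^{(k)}$. The indices are distinct with probability at least $1-n^2/(2K)\ge7/8$. Given that they are distinct, the draws are marginally independent with law $m_0$.

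The test for $m_0$ therefore rejects with probability at most $3/8$. It also rejects with probability at least $\frac34\mathbb P(Y\ge\alpha)$. So $Y$ has a median at most $\alpha$. A mean and a median differ by at most the standard deviation, and (6) finishes the proof.

*Part (b).* At each step, choose a uniform index and read the next unread symbol of that copy. Given all the $\theta^{(k)}$, this is an $\eta$-source for $\bar\theta$. Apply the learner to $M$ such symbols and put $W=\|\hat P-\bar\theta\|$. Then $\mathbb P(W\le\beta)\ge3/4$.

Let $n_k$ be the number of symbols read from copy $k$. Let $\mathcal G$ be generated by the chosen indices, the learner's randomness, and the first $\max(t,n_k)$ symbols of each copy. Then $\hat P$ is $\mathcal G$-measurable. Given $\mathcal G$, the $\theta^{(k)}$ are independent with means $m^{(k)}_{\max(t,n_k)}$. Bounded differences give $\mathrm{Var}(W\mid\mathcal G)\le\Delta^2/K$.

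At most $M/t$ copies have $n_k>t$. Hence
$$Y\le\|\bar\theta-\mathbb E[\bar\theta\mid\mathcal G]\|+\frac{2\Delta M}{Kt}\le W+\mathbb E[W\mid\mathcal G]+\frac{2\Delta M}{Kt}.$$
It follows that
$$\Phi_K(t)\le2W+\frac{2\Delta M}{Kt}+Z,\qquad Z=|Y-\mathbb EY|+|W-\mathbb E[W\mid\mathcal G]|.$$
The two variance bounds give $\mathbb EZ\le3\Delta/\sqrt K$, so $\mathbb E[Z\mid W\le\beta]\le4\Delta/\sqrt K$. Taking expectations given $W\le\beta$ proves the claim.

*Part (c).* We have $\mathbb E\theta_i^2\le uq_i^*m_{0,i}$. Therefore
$$\Phi_K(0)\le\sum_i\sqrt{uq_i^*m_{0,i}/K}\le\sqrt{u/K}.\qquad\blacksquare$$

### E. Proof of Lemma 5

If $U\sim\mathrm{Poi}(\lambda)$, then $G_U$ has the law of $(\sqrt\lambda+Z)^2$ with $Z\sim N(0,\frac12)$. This classical identity holds because both have Laplace transform $(1+s)^{-1/2}e^{-\lambda s/(1+s)}$.

The function $\tilde\Psi$ is even in each variable. Convolving $k$ with $N(0,\frac12)$ gives $\psi_\Omega(v)=\Omega\psi(\Omega v)$, where $\psi$ has Fourier transform $\hat\psi$. Hence
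$$\mathbb Eh(U,U')=\big(\Psi*(\psi_\Omega\otimes\psi_\Omega)\big)(\sqrt\lambda,\sqrt{\lambda'}).$$
The bias bound follows from $\int\psi=1$ and
$$|\Psi(a-v,b-v')-\Psi(a,b)|\le2|av|+v^2+2|bv'|+v'^2.$$

Four integrations by parts in the Fourier inversion formula give
$$(1+v^4)(|k(v)|+|k'(v)|)\lesssim e^{\Omega^2}.$$
Since $|\partial_a\Psi|\le2|a|$ almost everywhere, both $\partial_a\tilde\Psi$ and $\partial_a^2\tilde\Psi$ are $O(e^{2\Omega^2}(1+|a|))$. Evenness gives $\partial_a\tilde\Psi(0,b)=0$, so $|\partial_a\tilde\Psi|\lesssim e^{2\Omega^2}|a|$.

Thus $g\mapsto\tilde\Psi(\sqrt g,b)$ is $O(e^{2\Omega^2})$-Lipschitz. We can realize $G_{x+1}$ as $G_x$ plus an independent exponential variable of mean one. This proves the Lipschitz bound in $x$, and the bound in $y$ follows by symmetry. ∎

### F. Proof of Lemma 6

Up to a positive constant, $\hat w$ is a sixfold convolution of the indicator of $[-\frac1{12},\frac1{12}]$. So $\hat w\ge0$, and it vanishes outside $[-\frac12,\frac12]$. In particular $\int w(v)\cos v\,dv=0$, and both functions are densities. Their fourth moments are finite because $w(v)=O(v^{-6})$.

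From $|v|=\frac1\pi\int_{\mathbb R}(1-\cos\omega v)\,\omega^{-2}d\omega$ we obtain
$$c_0=-2\int|v|\,w(v)\cos v\,dv=\frac2\pi\int\frac{\hat w(\omega-1)}{\omega^2}\,d\omega>0.$$

For complex $z$, put $\pi_j(z)=e^{-z^2}z^{2j}/j!$. Then $\sum_j|\pi_j(z)|=e^{2(\mathrm{Im}\,z)^2}$, and
$$\tau\le\sum_{j\ge0}\Big|\int_{\mathbb R}\pi_j(a+v/\Omega)\,w(v)\,e^{\mathrm iv}\,dv\Big|.$$
The function $w$ is entire, with $|w(v+\mathrm iy)|\lesssim e^{y/2}(1+|v|)^{-6}$ for $y\ge0$. We may therefore shift each contour to height $y$, which gives
$$\tau\lesssim\exp(2y^2/\Omega^2-y/2).$$
Take $y=\Omega^2/8$. ∎
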